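\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bb}{\mathbb}
\newcommand{\B}{\mathcal{B}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Robustness under Complex Uncertainty]
{Probabilistic Robustness under Complex Uncertainty --- Hidden Risks,
Universal Sampling and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The probability of instability need not increase with the uncertainty
radius. A Monte Carlo experiment at one radius, or with one
distribution, may therefore miss a large risk at another. We determine,
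up to logarithmic factors, how much risk can be hidden when a strictly
proper system of order $n$ is in feedback with complex structured
uncertainty. For stability and for $H_\infty$ performance, the risk at
every radius below $r$ is at most $O(n\ln^2 n)$ times the average risk
over the radii in $[r,2r]$. Moreover, up to a factor of the same order,
one distribution on the set of radius $2r$ dominates every distribution
on the set of radius $r$ whose blocks have independent, uniformly random
orientations. Neither bound depends on the dimension of the uncertainty
or on the number of blocks.

The exponent of $n$ is optimal. A loss of order $n$ occurs with one
scalar uncertainty, and approximating the worst risk over these
distributions within $n^{1-\beta}$ is NP-hard for every $\beta>0$, even
with the same slack in the radius. The main tool is a lower bound on the
area of the set of complex gains that destabilize a polynomial. The
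bounds fail for real parameters.
\end{abstract}

\maketitle

\section{Introduction}

Probabilistic methods entered robust control as a way around the
conservatism of worst-case analysis and its NP-hardness \cite{BYDM,TO}.
They require a distribution for the uncertainty, which the designer
seldom knows. A basic question is therefore which experiments give a
guarantee for a whole class of distributions \cite{BL,BLT,LB}.

Let $\B_\rho$ be the uncertainty bounding set of radius $\rho$, and let
$\bb{P}(\rho)$ be the fraction of its volume on which a robustness
requirement holds. Barmish, Lagoa and Tempo \cite{BLT} showed that the
{\it robustness function}
\[
\mathscr{P}(r)=\inf_{0<\rho\le r}\bb{P}(\rho)
\]
bounds from below the probability of meeting the requirement, for every
radially symmetric, non-increasing density on $\B_r$. The infimum is
needed because $\bb{P}$ is not monotone. Chen, Zhou and Aravena
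\cite{C0,CZA} evaluate it by sweeping the radius and reusing samples. In
real dimension $d$, a sweep of $[r/\lambda,r]$ costs on average less than
$1+d\ln\lambda$ experiments at a single radius, and it says nothing about
smaller radii. For a narrower class of radial densities they reduce the
factor to $1+\ln\lambda$ \cite{CZA2}.

The difficulty grows when each of $b$ uncertainty blocks has its own
unknown distribution, since there are then $b$ radii to sweep. Barmish
and Lagoa \cite{BL} proved that no sweep is needed for independent,
symmetric, unimodal parameters if the acceptable set is convex and
symmetric. Ross and Barmish \cite{RB} studied distributionally robust
gain with complex parameters. In complex analysis, Berndtsson's
counterpart of Pr\'ekopa's theorem \cite{Ber} controls the volumes of
rotation invariant pseudoconvex domains. A stability region is in general
neither convex nor rotation invariant. The maximum principle does apply
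to it, and is a standard tool of worst-case analysis \cite{BD,Doyle}. It
shows that instability inside the bounding set is accompanied by
instability on the boundary, but not that a random sample will find it.

In this paper we prove a quantitative form of that principle. We assume
that the uncertainty is complex, that it enters the characteristic
polynomial polynomially, and that the loop is well posed on a somewhat
enlarged bounding set. For a strictly proper interconnection of order
$n$, and with the radius enlarged by a fixed factor, the conclusions are
as follows.

\begin{description}
\item[(a)] One experiment near the outer radius bounds
$1-\mathscr{P}(r)$ within a factor $O(n\ln^2 n)$. A risk level
$\varepsilon$ can thus be certified on the whole range $(0,r]$, at fixed
confidence, by $O(\varepsilon^{-1}n\ln^2n)$ simulations, {\it whatever
the dimension}.

\item[(b)] One experiment with random isometric blocks does the same for
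all distributions whose blocks are independently and uniformly oriented.
The sizes of the blocks may have any joint distribution.

\item[(c)] The factor in (a) must be at least of order $n$. No polynomial
time method attains a factor $n^{1-\beta}$ in (b) unless it solves every
problem in NP.
\end{description}

These are multiplicative guarantees. They do not replace a sweep when the
whole curve is wanted with a small additive error. We know of no earlier
bound of type (a) or (b) for the probability of instability.

Section \ref{riskS} states the assumptions and shows why they are needed.
Section \ref{areaS} gives the area theorem on which the upper bounds
rest. Sections \ref{curveS}, \ref{univS} and \ref{limitS} treat (a), (b)
and (c). All proofs are collected in the Appendices.

\section{The Risk of Testing at Large Radii}\label{riskS}

The uncertainty $X$ belongs to a complex normed space of real dimension
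$d$, and $\B_r=\{X:\|X\|\le r\}$. A polynomial in $s$ is {\it Hurwitz} if
it has no zero with $\re s\ge0$. The letters $c$ and $C$ denote positive
absolute constants in estimates, and $\jj=\sqrt{-1}$.

\begin{definition}\label{def}
Let $n,\ell\ge1$. A requirement $\mathbf{P}$ has {\it order $n$ and
degree $\ell$ on $\B_a$} if there is a finite or countable family of
complex polynomials $p_\theta(s,X)$, not involving the conjugate of $X$,
with the following properties.
\begin{enumerate}
\item Each $p_\theta$ has degree at most $n$ in $s$ and total degree at
most $\ell$ in $X$.
\item The leading coefficient of each $p_\theta$ with respect to $s$ has
no zero in $\B_a$.
\item A point $X\in\B_a$ satisfies $\mathbf{P}$ if and only if every
$p_\theta(\cdot,X)$ is Hurwitz.
\end{enumerate}
\end{definition}

The main example is stability of a system $(A,B,C,D)$ with $n$ states in
feedback with a matrix $\Delta(X)$ that is complex linear in $X$. Any
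number of full, scalar or repeated blocks is allowed. One takes
\[
p(s,X)=\det\begin{bmatrix}sI-A&-B\Delta(X)\\-C&I-D\Delta(X)\end{bmatrix},
\qquad \ell=n+\operatorname{rank}D.
\]
Condition (2) is well-posedness, $\det(I-D\Delta(X))\ne0$. In the
strictly proper case $D=0$ it holds at every radius, and $\ell=n$.

Stability together with a bound $\|T_X\|_\infty\le\gamma$ on a
performance channel has order $n+1$ and degree
$n+1+\operatorname{rank}D$. To see this, close that channel through
$E/(s+1-\jj\omega)$, where $\omega$ is real, $\operatorname{rank}E\le1$
and $\bar\sigma(E)<1/\gamma$. This adds one state and leaves $D$
unchanged. If the requirement holds, all these loops are stable by the
small gain theorem. If $T_X$ is stable with norm above $\gamma$, some
$(E,\omega)$ places a pole in the open right half-plane, and so do all
nearby pairs. A countable dense set of pairs that includes $E=0$
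therefore suffices. Pole placement in a closed convex region is also
covered, since such a region is a countable intersection of open
half-planes.

Two examples show what can happen outside Definition \ref{def}. First,
let $X\in\bb{R}^d$ be real, with the Euclidean norm, and let
\[
p(s,X)=s+(\|X\|^2-1)(\|X\|^2-4).
\]
The risk $1-\bb{P}(\rho)$ equals $1-2^{-d}$ at $\rho=2$, but it is at
most $(2/\rho)^d$ for $\rho\ge2$. Second, let $X\in\bb{C}$ and
$p(s,X)=(2-X)s+1-X$, so that the loop is ill posed at $X=2$. Up to its
boundary, the unstable set is the disc with diameter $[1,2]$, and the
risk is $1/(4\rho^2)$ for $\rho\ge2$. In both cases $n=1$, and yet an
experiment at large radii understates $1-\mathscr{P}$ by an arbitrarily
large factor.

\section{The Area of Instability}\label{areaS}

For $0<\eta\le1$ define
\begin{equation}\label{kappa}
\kappa=\kappa(n,\ell,\eta)
=C_0\,\frac n\eta\,\ln(2\ell)\,\ln\frac{2n\ell}{\eta},
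\end{equation}
where $C_0$ is a sufficiently large absolute constant. In particular
$\kappa\ge1$. We have not tried to make $C_0$ small.

\begin{theorem}\label{area}
Let $p(s,t)$ be a complex polynomial of degree at most $n$ in $s$ and at
most $\ell$ in $t$. Suppose that its leading coefficient with respect to
$s$ has no zero in $|t|\le e^\eta$, and that $p(\cdot,t_0)$ is not
Hurwitz for some $|t_0|\le1$. Let $\tau$ be a random complex number with
$(\ln|\tau|,\arg\tau)$ uniform on $[0,\eta]\times[0,2\pi)$. Then
\[
\Pr\{p(\cdot,\tau)\text{ is not Hurwitz}\}\ge\frac1\kappa .
\]
\end{theorem}

The proof is in Appendix A. One destabilizing gain in the unit disc thus
forces a definite proportion of destabilizing gains just outside it. No
assumption is made on the coefficients, the damping or the spread of the
time constants.

\begin{remark}
The closest earlier result is due to Nazarov, Polterovich and Sodin
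\cite{NPS}. They show that a nonzero harmonic function which vanishes at
the center of a disc, and has at most $\nu\ge2$ sign changes on its
boundary, is positive on a fraction at least $c/\ln\nu$ of the disc. This
corresponds to $n=1$, where their bound is better than ours by a
logarithm. For $n>1$ the closed-loop poles are branches of an algebraic
function of $t$, with up to about $2n\ell$ branch points. Working on
discs that avoid these points loses a factor $n\ell$. Theorem \ref{area}
is linear in $n$ and only polylogarithmic in $\ell$.
\end{remark}

The proof follows the magnitude of an unstable pole as $|t|$ increases.
Where this magnitude changes moderately, a form of Carleman's method
gives area. Where it runs through many decades that contain no nominal
pole, it usually behaves like a power of $t$, as in Wiman--Valiron theory
\cite{Hay}. The pole then rotates with $\arg t$ and keeps returning to
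the right half-plane. Each of the $n$ nominal poles can disturb this
alternative for only $O(\ln 2\ell)$ steps.

\section{Bounds for the Robustness Function}\label{curveS}

Define the average risk near the outer radius by
\[
\overline{P}_e(r)=\frac1\eta\int_r^{e^\eta r}[1-\bb{P}(\rho)]\,
\frac{d\rho}{\rho}.
\]
This is the probability of violation in a single experiment: choose
$\ln\rho$ uniformly in $[\ln r,\ln r+\eta]$, and then choose $X$
uniformly in $\B_\rho$.

\begin{theorem}\label{curve}
Let $\mathbf{P}$ have order $n$ and degree $\ell$ on $\B_{e^\eta r}$.
Then the following statements hold.
\begin{description}
\item[(I)] $1-\mathscr{P}(r)\le\kappa\,\overline{P}_e(r)
\le\kappa\,[1-\mathscr{P}(e^\eta r)]$.

\item[(II)] $1-\mathscr{P}(r)\le e\,\kappa(n,\ell,1/d)\,[1-\bb{P}(r)]$.

\item[(III)] $1-\mathscr{P}\bigl(\frac{r}{4k}\bigr)
\le[\kappa\,\overline{P}_e(r)]^k$ for every real $k\ge1$.
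\end{description}
\end{theorem}

The proof is in Appendix B. Statement (I) says that the robustness curve
is monotone up to the factor $\kappa$ and a local average. Statement (II)
removes the average at the price of a dependence on $d$.

Statement (I) gives the following test. Perform
\begin{equation}\label{size}
N=\left\lceil\frac\kappa\varepsilon\ln\frac1\delta\right\rceil
\end{equation}
independent trials of the experiment above, and accept the system if none
violates $\mathbf{P}$. If $\kappa\overline{P}_e(r)>\varepsilon$, and in
particular if $\mathscr{P}(r)<1-\varepsilon$, the probability of
acceptance is at most $(1-\varepsilon/\kappa)^N\le\delta$. If
$\mathscr{P}(e^\eta r)\ge1-\delta/N$, it is at least $1-\delta$. The test
uses no grid and no lower cutoff for the radius.

\begin{remark}
By (III), the test with $\varepsilon=1/e$ certifies a risk of at most
$e^{-k}$ at all radii up to $r/(4k)$, for all $k\ge1$ at once. The idea
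of certifying a rare event by sampling amplified uncertainty is due, for
convex constraints, to Nemirovski and Shapiro \cite{NS}. Here it comes
from combining Theorem \ref{area} with a polynomial inequality of
Nazarov, Sodin and Volberg \cite{NSV}.
\end{remark}

\section{A Universal Sampling Distribution}\label{univS}

We now let every block have its own unknown distribution. Let
$X=(X_1,\dots,X_b)$ with $X_i\in\bb{C}^{p_i\times q_i}$ and
$\|X\|=\max_i\bar\sigma(X_i)$. After transposing some blocks we may
assume $p_i\ge q_i$. We call a random $X$ {\it isotropic} if
$(V_1X_1,\dots,V_bX_b)$ has the same distribution as $X$ for all unitary
$V_1,\dots,V_b$. For scalar blocks, this means that the phases are
uniform and independent of one another and of the moduli. The moduli may
be dependent, multimodal or deterministic. The worst risk in this class
is
\[
\mathscr{W}(r)=\sup\bigl\{\Pr\{X\text{ violates }\mathbf{P}\}:
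X\text{ is isotropic and }X\in\B_r\bigr\}.
\]
Clearly $\mathscr{W}(r)\ge1-\mathscr{P}(r)$.

Let $U=(U_1,\dots,U_b)$, where the $U_i$ are independent and $U_i$
consists of the first $q_i$ columns of a Haar distributed unitary matrix
of size $p_i$. Let $\ln\rho$ be uniform in $[\ln r,\ln r+\eta]$ and
independent of $U$. Put
\[
P_u(r)=\Pr\{\rho U\text{ violates }\mathbf{P}\}.
\]

\begin{theorem}\label{univ}
Let $\mathbf{P}$ have order $n$ and degree $\ell$ on $\B_{e^\eta r}$.
Then, for any number and any sizes of blocks,
\[
\frac{\eta}{40\kappa}\,\mathscr{W}(r)\le P_u(r)\le\mathscr{W}(e^\eta r).
\]
\end{theorem}

The proof is in Appendix C. It uses Theorem \ref{area} and a
dimension-free variance bound for plurisubharmonic functions on products
of unitary groups. The test (\ref{size}), run with samples of $\rho U$
and with $40\kappa/\eta$ in place of $\kappa$, therefore certifies
$\mathscr{W}(r)\le\varepsilon$.

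\begin{remark}
Doyle \cite{Doyle} showed that the complex structured singular value is
attained at unitary blocks. Theorem \ref{univ} is a probabilistic
counterpart. Finding the worst unitary blocks is NP-hard \cite{TO}, but
up to the stated factor and slack, random ones are as dangerous as any
isotropic distribution.
\end{remark}

\section{The Limits of Improvement}\label{limitS}

One may hope to reduce the factor $n$ by a better analysis, or by an
algorithm that inspects the system matrices. The next theorem limits both
possibilities.

\begin{theorem}\label{limit}
The following statements hold for the requirement of stability.
\begin{description}
\item[(I)] For every $n\ge6$ there are a stable, strictly proper system
of order $n$ with one complex scalar uncertainty, and a radius $r$, such
that
\[
1-\mathscr{P}(r)\ge\frac1{17},\qquad
1-\bb{P}(\rho)\le\frac1n\quad\text{for all }\rho\in[r,3r].
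\]

\item[(II)] Fix $\beta\in(0,1)$. Consider $A+B\diag(X)C$ with
$X\in\bb{C}^b$, where $A,B,C$ are rational matrices and $A$ is stable of
order $n$. It is NP-hard to distinguish systems with $\mathscr{W}(1)=1$
from systems with $\mathscr{W}(3)\le n^{\beta-1}$.
\end{description}
\end{theorem}

The proof is in Appendix D. By Theorem \ref{univ} with $\eta=1$, on the
other hand, $O(n\ln^2n)$ stability tests distinguish $\mathscr{W}(1)=1$
from $\mathscr{W}(3)\le c/(n\ln^2 2n)$ with high probability. For this
problem the boundary between easy and hard instances therefore lies at
risk $n^{-1+o(1)}$, and sampling from one fixed distribution reaches it.

\section{Conclusion}

For well-posed loops with complex uncertainty, the risk that an
experiment near the outer radius can miss is governed by the order of the
system. In the strictly proper case, with a fixed slack in the radius,
the worst loss lies between $cn$ and $Cn\ln^2 2n$ in every dimension. The
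same upper bound holds against all isotropic distributions, and there its
exponent is optimal among polynomial time methods unless NP is easy. We
have not determined the exact power of the logarithm. Real parameters
admit no such bound, and for them the sweep of \cite{CZA} remains the
appropriate tool.

\appendix

\section{Proof of Theorem \ref{area}}

We use Vesentini's theorem \cite[Section 6.4]{Ran}: the logarithm of the
spectral radius of a holomorphic matrix function is subharmonic or
identically $-\infty$. Let $\mathcal{U}$ be the set of $t$ with
$|t|\le e^\eta$ for which $p(\cdot,t)$ is not Hurwitz. {\it Logarithmic
area} means the measure $dA(t)/|t|^2$, where $dA$ is Lebesgue measure. We
must show that $\mathcal{U}\cap\{1<|t|<e^\eta\}$ has logarithmic area at
least $2\pi\eta/\kappa$.

If $p(s,\cdot)\equiv0$ for some $s$ with $\re s\ge0$, every $t$ is
unstable, so we exclude this case. Write
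$p(s,t)=\sum_{k=0}^\ell a_k(s)t^k$. The polynomial $a_0$ is not
identically zero, and its zero set $Z$ has at most $n$ points. Call an
interval {\it free} if it contains no number $\ln|z|$ with $z\in Z$. Put
\[
v(s)=-\ln\min\{|t|:p(s,t)=0\}\in[-\infty,+\infty].
\]
This function is continuous on $\re s\ge0$ and on $\bb{C}\setminus Z$.
Off $Z$, the number $e^{v(s)}$ is the largest modulus of a zero of the
monic polynomial $\sum_k(a_k(s)/a_0(s))\zeta^{\ell-k}$, so $v$ is
subharmonic there. The zeros of $p(\cdot,t)$ are bounded for
$|t|\le e^\eta$. Hence $v(s)<-\eta$ for large $|s|$.

Fix the parameters
\[
\epsilon=10^{-3},\quad J=\lceil C_1n\ln(2\ell)\rceil,\quad
w=\frac\eta J,\quad K=C_2\ln\frac{2n\ell}\eta,\quad T=\frac K\epsilon .
\]
The absolute constant $C_1$ is determined by the count at the end of the
proof, which does not involve $C_2$, and it makes $J\ge10$. We then take
$C_2$ so large that
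\begin{equation}\label{K}
C_3(n+\ln\ell)\,e^{-K/2}\le\epsilon w,
\end{equation}
where $C_3\ge1$ is the absolute constant in the proof of Lemma
\ref{spread}. In particular $K\ge2$.

By hypothesis $v(s_0)\ge0$ for some $s_0$ with $\re s_0\ge0$. After a
vertical translation of $s$ we may assume that $s_0$ is real. Then $v>-w$
at some positive real point. Let $\Sigma=\{s\ne0:|\arg s|\le\pi/4\}$. For
$1\le i\le J$, let $s_i$ be a point of largest modulus in
$\{s\in\Sigma:v(s)\ge-iw\}$, and let $x_i=\ln|s_i|$. By continuity,
\begin{equation}\label{sector}
v(s_i)=-iw,\qquad v(s)\le-iw\quad\text{for }s\in\Sigma,\ \ln|s|\ge x_i .
\end{equation}
In particular $x_1<\dots<x_J$. Choose $t_i$ with $p(s_i,t_i)=0$ and
$\ln|t_i|=iw$. For $i<J$, let $R_i=x_{i+1}-x_i$, and let $\alpha_i$ be
the logarithmic area of $\mathcal{U}\cap\{iw<\ln|t|<(i+1)w\}$.

\begin{lemma}\label{carleman}
$\alpha_i\ge cw^2/(1+R_i)$ for $1\le i<J$.
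\end{lemma}

\begin{proof}
Let $\sigma=2e^{x_{i+1}}$. By (\ref{sector}), $p(\cdot,t)$ has no zero in
the disc $|s-\sigma|<\sigma/2$ when $|t|<e^{(i+1)w}$. By continuity the
same is true when $|t|=e^{(i+1)w}$. For these $t$ define
\[
u(t)=\max_{s:\,p(s,t)=0}\ \ln^+\left|\frac{s+\sigma}{s-\sigma}\right| .
\]
This function is continuous, takes values in $[0,\ln5]$ and vanishes off
$\mathcal{U}$. It is subharmonic by Vesentini's theorem, applied to the
Cayley transform of a companion matrix. Also
\[
u(t_i)\ge\frac12\ln\left(1+\frac{4\sigma\re s_i}{|s_i-\sigma|^2}\right)
\ge\frac{e^{-R_i}}5 .
\]

The function $m(y)=\max_{\ln|t|=y}u(t)$ is non-decreasing. Let
$k=\lceil1+R_i\rceil$ and $y_\nu=iw+\nu w/k$. Let $b_\nu$ be the
logarithmic area of $\mathcal{U}\cap\{y_{\nu-1}<\ln|t|<y_\nu\}$. Apply
the mean value inequality in the variable $\ln t$, on a disc of radius
$w/(2k)$ centered at a maximum point of $u$ on the middle circle of this
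annulus. It gives
\[
m(y_{\nu-1})\le\frac{4k^2b_\nu}{\pi w^2}\,m(y_\nu).
\]
We multiply these inequalities for $\nu=1,\dots,k$. Since
$\sum b_\nu=\alpha_i$, the arithmetic-geometric mean inequality yields
\[
\frac{e^{-R_i}}{5\ln5}\le\left(\frac{4k\alpha_i}{\pi w^2}\right)^k .
\]
Taking $k$-th roots proves the lemma.
\end{proof}

Away from $Z$, the bound (\ref{sector}) extends from the sector to full
circles.

\begin{lemma}\label{spread}
If $x\ge x_i+K$ and $[x-K,x+K]$ is free, then $v\le-(i-\epsilon)w$ on the
circle $\ln|s|=x$.
\end{lemma}

\begin{proof}
Consider either of the circles $\ln|s|=x\pm(K-1)$. The modulus of each
zero of $a_0$ differs from its radius by a factor of at least $e$. Hence
$\max|a_0|\le3^n\min|a_0|$ on the circle. On the quarter of the circle
that lies in $\Sigma$, (\ref{sector}) gives
$|a_k/a_0|\le(\ell e^{-iw})^k$. By Lagrange interpolation at equally
spaced nodes, the maximum of a polynomial of degree at most $n$ on a
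circle is at most $C^n$ times its maximum on a quarter of that circle.
Therefore, on the whole circle,
\[
e^v\le2\max_{k\ge1}|a_k/a_0|^{1/k}\le2\ell(3C)^ne^{-iw}.
\]
Thus $v+iw\le B_0$ on both circles, where $B_0=\ln[2\ell(3C)^n]$.

Write $s=e^{\xi+\jj\vartheta}$, and consider the rectangle
$|\xi-x|\le K-1$, $\pi/4\le\vartheta\le7\pi/4$. On the two sides where
$\vartheta$ is constant we have $v+iw\le0$. Since $\sin(\pi/8)>1/3$, the
harmonic function
\[
3B_0\,\frac{\cosh((\xi-x)/2)}{\cosh((K-1)/2)}\,\sin\frac\vartheta2
\]
dominates $v+iw$ on the boundary, and hence inside. At $\xi=x$ it is at
most $C_3(n+\ln\ell)e^{-K/2}$ for an absolute $C_3$. Now use (\ref{K}),
together with (\ref{sector}) on the remaining arc.
\end{proof}

We divide the indices $i=2,\dots,J-2$ into three classes. The index $i$
is {\it short} if $R_{i-1}<T$. It is {\it exceptional} if, for $L=T$ or
for $L=\ell T$,
\begin{equation}\label{exc}
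R_{i-1}\ge L\quad\text{and}\quad[x_{i-1},x_{i+1}+L]\text{ is not free}.
\end{equation}
Otherwise it is {\it regular}. For a regular index, $R_{i-1}\ge T$ and
$[x_{i-1},x_{i+1}+T]$ is free.

There are at most $8n$ exceptional indices. Indeed, fix $L$, and let
$i_1<\dots<i_5$ be indices with $R_{i-1}\ge L$. Then
\[
x_{i_5-1}\ge x_{i_4}\ge x_{i_4-1}+L>x_{i_1+1}+L .
\]
So each point of $Z$ accounts for (\ref{exc}) at no more than four
indices.

\begin{lemma}\label{long}
If $i$ is regular, then $R_{i-1}<\ell T$.
\end{lemma}

\begin{proof}
Suppose not. Since $i$ is not exceptional, $[x_{i-1},x_{i+1}+\ell T]$ is
free. By Lemma \ref{spread}, $v\le-(i-2)w$ on the annulus
\[
x_{i-1}+K\le\ln|s|\le x_{i+1}+\ell T-K .
\]
Let $b_k=e^{k(i-2)w}a_k/a_0$ and $F_s(\zeta)=\sum_kb_k(s)\zeta^{\ell-k}$.
On this annulus all zeros of $F_s$ lie in the closed unit disc, so
$|b_k|\le2^\ell$. Both $x_i$ and $x_{i+1}$ are at distance at least
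$2\ell K$ from the ends of the interval above. Cauchy's estimates for the
Laurent coefficients of $b_k$ give
\[
|b_k(s_i)-b_k(s_{i+1})|\le2^{\ell+3}e^{-2\ell K}.
\]
The polynomial $F_{s_i}$ has a zero $\zeta$ of modulus $e^{-2w}$, whereas
all zeros of $F_{s_{i+1}}$ have modulus at most $e^{-3w}$. As
$w\le1/10$, we obtain
\[
(w/2)^\ell\le|F_{s_{i+1}}(\zeta)|
=|F_{s_{i+1}}(\zeta)-F_{s_i}(\zeta)|
\le\ell\,2^{\ell+3}e^{-2\ell K}\le(32e^{-2K})^\ell .
\]
This contradicts (\ref{K}).
\end{proof}

The next lemma is the main step. Its bound does not deteriorate when
$R_i$ is large.

\begin{lemma}\label{steady}
If $i$ is regular, then $R_i\ge R_{i-1}/2$. If in addition
$R_i\le(1+\epsilon)R_{i-1}$, then
$\alpha_{i-1}+\alpha_i+\alpha_{i+1}\ge cw^2$.
\end{lemma}

\begin{proof}
Let $\sigma=2w/(R_{i-1}+R_i)$ and
\[
\Lambda(\xi)=-(i-1-\epsilon)w-\sigma(\xi-x_{i-1}-K).
\]
By Lemma \ref{spread}, $v(s)\le\Lambda(\ln|s|)$ on the circles
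$\ln|s|=x_{i-1}+K$ and $\ln|s|=x_{i+1}+K$. By the maximum principle the
same holds between them. For such $s$, the function
\[
f(s,t)=\ln|t|+\Lambda(\ln|s|)
\]
is therefore nonnegative on the curve $p=0$. In particular,
\[
0\le f_0:=f(s_i,t_i)
=w\left(\epsilon+\frac{R_i-R_{i-1}+2K}{R_{i-1}+R_i}\right).
\]
Since $K\le\epsilon R_{i-1}$, this forces $R_i\ge R_{i-1}/2$.

Now assume $R_i\le(1+\epsilon)R_{i-1}$, and put $R=R_{i-1}/2$. Then
\begin{equation}\label{small}
f_0\le4\epsilon w,\qquad\sigma\le2\epsilon w,\qquad
w/3\le\sigma R\le2w/3 .
\end{equation}
Consider the following piece of the curve:
\[
\Gamma=\{(s,t):p(s,t)=0,\ |\ln|s|-x_i|\le R,\ f(s,t)\le w\}.
\]
It contains $(s_i,t_i)$, and $0\le f\le w$ on it. Moreover
$\ln|t|-iw=f-f_0+\sigma(\ln|s|-x_i)$. Hence $\Gamma$ is compact, and on
$\Gamma$ the variable $t$ stays in the annulus
\[
\mathcal{R}=\{(i-1)w<\ln|t|<(i+2)w\}.
\]

Let $\alpha=\alpha_{i-1}+\alpha_i+\alpha_{i+1}$. Let $g\ge0$ be the Green
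function of the disc $|t|<e^{(i+2)w}$, and define
\[
\Phi(t)=-\frac1{2\pi}\int_{\mathcal{U}\cap\mathcal{R}}g(t,t')\,
\frac{dA(t')}{|t'|^2}.
\]
Then $\Phi$ is continuous and nonpositive, and its Laplacian in
$\mathcal{R}$ is $\mathbf{1}_{\mathcal{U}}/|t|^2$. To bound it from
below, scale the disc to radius one. For $t,t'\in\mathcal{R}$ we then
have $|t'|\ge1/2$ and
\[
g(t,t')=\frac12\ln\left(1+\frac{(1-|t|^2)(1-|t'|^2)}{|t-t'|^2}\right)
\le\frac{6w}{|t-t'|}.
\]
The integral of $1/|t-t'|$ over a set of area at most $\alpha$ is at most
$2\sqrt{\pi\alpha}$. Hence
\begin{equation}\label{pot}
\Phi\ge-14\,w\sqrt\alpha\quad\text{on }\mathcal{R}.
\end{equation}

Define the $C^1$ function $q$ by $q(\vartheta)=\pi^2/4-\vartheta^2$ for
$|\vartheta|\le\pi/2$ and $q(\vartheta+\pi)=-q(\vartheta)$. Put
\[
H(s,t)=\sigma^2\bigl[q(\arg s)-(\ln|s|-x_i)^2\bigr]+8\Phi(t)+4f^2-8wf .
\]
Through every point of $\Gamma$ passes a nonconstant holomorphic
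parametrization $\zeta\mapsto(e^{z(\zeta)},e^{y(\zeta)})$ of a branch of
the curve. The distributional Laplacian of $H$ in $\zeta$ is
\[
-4\sigma^2|z'|^2\,\mathbf{1}_{\{\re s>0\}}
+8|y'|^2\,\mathbf{1}_{\{t\in\mathcal{U}\}}+8|y'-\sigma z'|^2 .
\]
On the curve, $\re s>0$ implies $t\in\mathcal{U}$. Also
$\sigma^2|z'|^2\le2|y'|^2+2|y'-\sigma z'|^2$. Thus $H$ is subharmonic on
every branch.

For $\delta>0$, the function $H+\delta(|s|^2+|t|^2)$ has no local maximum
on a branch. Letting $\delta\to0$, we see that the maximum of $H$ on
$\Gamma$ is attained where $|\ln|s|-x_i|=R$ or $f=w$. The quantity
$4f^2-8wf$ is nonpositive on $\Gamma$ and equals $-4w^2$ when $f=w$. By
(\ref{small}),
\[
\max_\Gamma H\le\frac{\pi^2\sigma^2}4-\frac{w^2}9\le-\frac{w^2}{10}.
\]
On the other hand $q(\arg s_i)\ge0$, so (\ref{small}) and (\ref{pot})
give
\[
H(s_i,t_i)\ge-112\,w\sqrt\alpha-32\epsilon w^2 .
\]
Comparing the two bounds, we find $\alpha\ge cw^2$.
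\end{proof}

It remains to count. Call a regular index {\it steady} if
$R_i\le(1+\epsilon)R_{i-1}$, and {\it growing} otherwise. Let $N_1$ be
the number of short or steady indices, and let $N_2$ be the number of
growing ones. The numbers
\[
Q_i=\ln\min\{\max(R_i,T),\,2\ell T\}
\]
lie in an interval of length $\ln(2\ell)$. By Lemmas \ref{long} and
\ref{steady},
\[
Q_i-Q_{i-1}\ge
\begin{cases}
0&\text{if $i$ is short};\\
-\ln(2\ell)&\text{if $i$ is exceptional};\\
-\ln2&\text{if $i$ is steady};\\
\ln(1+\epsilon)&\text{if $i$ is growing}.
\end{cases}
\]
Summation gives $N_2\ln(1+\epsilon)\le(8n+1)\ln(2\ell)+N_1\ln2$. Hence
\[
J-3\le N_1+N_2+8n\le CN_1+Cn\ln(2\ell),
\]
and a sufficiently large $C_1$ ensures $N_1\ge cJ$. By Lemmas
\ref{carleman} and \ref{steady}, every short or steady index satisfies
$\alpha_{i-1}+\alpha_i+\alpha_{i+1}\ge cw^2/K$. Therefore, with changing
values of $c$,
\[
\sum_{i=1}^{J-1}\alpha_i\ge\frac{cJw^2}K=\frac{c\eta^2}{JK}
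\ge\frac{2\pi\eta}\kappa
\]
when $C_0$ is large enough. \qed

\section{Proof of Theorem \ref{curve}}

Let $\mathcal{H}$ be the set of $X\in\B_{e^\eta r}$ such that $tX$
violates $\mathbf{P}$ for some complex $t$ with $|t|\le1$. It is a
countable union of closed sets.

\begin{lemma}\label{hull}
Let $Y\in\B_r$ be random, with a distribution invariant under
multiplication by $e^{\jj\vartheta}$ for all real $\vartheta$. Let $\tau$
be as in Theorem \ref{area} and independent of $Y$. Then
\[
\Pr\{Y\in\mathcal{H}\}\le\kappa\Pr\{|\tau|Y\text{ violates }\mathbf{P}\}.
\]
\end{lemma}

\begin{proof}
If $Y\in\mathcal{H}$, one of the polynomials $p_\theta(s,tY)$ satisfies
the hypotheses of Theorem \ref{area}. Conditionally on such a $Y$, the
point $\tau Y$ violates $\mathbf{P}$ with probability at least
$1/\kappa$. Finally, $\tau Y$ and $|\tau|Y$ have the same distribution.
\end{proof}

Let $Y$ be uniform on $\B_r$. For $\rho\le r$, the point $(\rho/r)Y$ is
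uniform on $\B_\rho$, so
\begin{equation}\label{chain}
1-\bb{P}(\rho)\le\Pr\{Y\in\mathcal{H}\}\le\kappa\overline{P}_e(r).
\end{equation}
This is the first inequality of (I). The second is immediate from the
definitions.

The volume of the violating part of $\B_\rho$ is non-decreasing in
$\rho$. Hence $1-\bb{P}(\rho)\le e[1-\bb{P}(r)]$ for
$e^{-1/d}r\le\rho\le r$. Together with (I), applied at radius
$e^{-1/d}r$ with $\eta=1/d$, this proves (II).

For (III) we may assume that $X=0$ satisfies $\mathbf{P}$. Otherwise
$\Pr\{Y\in\mathcal{H}\}=1$, and (\ref{chain}) makes the claim trivial. We
first construct a gauge, which is also used in Appendix C.

Let $p$ be the product of finitely many of the $p_\theta$, and let
$L\ge1$ bound its degree in $X$. For $\re s\ge0$, let $M_s(X)$ be the
companion matrix of the monic polynomial
$\zeta\mapsto\zeta^Lp(s,X/\zeta)/p(s,0)$. Its nonzero eigenvalues are the
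reciprocals of the zeros of $t\mapsto p(s,tX)$. By condition (2) of
Definition \ref{def}, it extends continuously to $s=\infty$, where its
spectral radius is less than one for $X\in\B_{e^\eta r}$. Let $\phi(X)$
be the maximum of its spectral radius over $\re s\ge0$ and $s=\infty$.
Then $\phi$ is continuous, $\phi(tX)=|t|\phi(X)$, and $\ln^+\phi$ is
plurisubharmonic by Vesentini's theorem. For $X\in\B_{e^\eta r}$,
\begin{equation}\label{gauge}
p(\cdot,X)\text{ is not Hurwitz}\ \Longrightarrow\ \phi(X)\ge1
\ \Longrightarrow\ X\in\mathcal{H}.
\end{equation}

The comparison lemma of \cite[Section 2]{NSV} states the following. If
$Y$ is uniform on a convex body, $F$ is a real polynomial of degree at
most $\nu$, and $k\ge1$, then
\[
\Pr\{|F(Y)|\ge(4k)^\nu\}\le\bigl(\Pr\{|F(Y)|\ge1\}\bigr)^k .
\]
For a finite set $S$ in the closed right half-plane, we apply it to
\[
F_m(X)=\sum_{s\in S}\|M_s(X)^m\|_{\mathrm{Frobenius}}^2 .
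\]
The coefficient of $\zeta^{L-i}$ in the monic polynomial above is
homogeneous of degree $i$ in $X$. Hence $F_m$ has degree at most $2(m+L)$
in the real coordinates of $X$. As $m\to\infty$, $F_m^{1/(2m)}$ converges
pointwise to $\phi_S$, the largest spectral radius of $M_s$ over
$s\in S$. Fatou's lemma gives
$\Pr\{\phi_S(Y)>4k\}\le(\Pr\{\phi(Y)\ge1\})^k$. Let $S$ increase to a
dense set. By (\ref{chain}) and (\ref{gauge}),
\[
\Pr\{\phi(Y)>4k\}\le[\kappa\overline{P}_e(r)]^k .
\]
If $\rho<r/(4k)$ and $p(\cdot,(\rho/r)Y)$ is not Hurwitz, then
$\phi(Y)>4k$. Letting the finite subfamily increase to the whole family,
we obtain $1-\bb{P}(\rho)\le[\kappa\overline{P}_e(r)]^k$. The case
$\rho=r/(4k)$ follows from the continuity of $\bb{P}$. \qed

\section{Proof of Theorem \ref{univ}}

We begin with a spectral gap bound for random complex reflections. Random
walks of this kind were studied by Porod \cite{Por}; we include a short
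proof of the bound that we need. For a unit vector $a\in\bb{C}^p$, write
$G_a(\zeta)=I+(\zeta-1)aa^*$.

\begin{lemma}\label{gap}
Let $V$ be Haar distributed on the unitary group of size $p$, and let $a$
be an independent uniform unit vector. For every continuous real function
$F$,
\[
\Var F(V)\le2p\;\bb{E}\bigl[\Var_\vartheta F(VG_a(e^{\jj\vartheta}))\bigr],
\]
where $\vartheta$ is uniform on $[0,2\pi)$.
\end{lemma}

\begin{proof}
Let $\Pi_a$ be the orthogonal projection that averages over the subgroup
$\{G_a(e^{\jj\vartheta})\}$. The expectation on the right equals
$\langle F,(I-\bb{E}\Pi_a)F\rangle$. By the Peter--Weyl theorem, it
suffices to show that $I-\bb{E}\Pi_a\ge1/(2p)$ in every nontrivial
irreducible representation $W$.

By Schur's lemma this operator is the scalar
$\operatorname{tr}(I-\Pi_a)/\dim W$, which does not depend on $a$. For
the standard basis $e_1,\dots,e_p$, the projections $\Pi_{e_k}$ commute,
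and their product projects onto the zero weight space $W_0$. Hence
\[
p\operatorname{tr}(I-\Pi_a)\ge\dim W-\dim W_0 .
\]
A nonzero vector of $W_0$ annihilated by all the simple raising operators
would be a highest weight vector of weight zero, which is impossible.
These operators therefore embed $W_0$ in a direct sum of other weight
spaces. Thus $\dim W_0\le\frac12\dim W$, and the lemma follows.
\end{proof}

\begin{lemma}\label{var}
Let $u\ge0$ be continuous and plurisubharmonic on
$\prod_i\bb{C}^{p_i\times p_i}$. Suppose that $u(e^xZ)\le u(Z)+x$ for all
$Z$ and all $x\ge0$. If $V=(V_1,\dots,V_b)$ has independent Haar unitary
entries, then
\[
\Var u(V)\le2\,\bb{E}[u(V)].
\]
\end{lemma}

\begin{proof}
Let $g\ge0$ be smooth and subharmonic near the closed unit disc.
Dirichlet's principle with Fourier series, followed by Green's formula,
gives
\begin{equation}\label{disc}
\Var_\vartheta g(e^{\jj\vartheta})
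\le\frac1{2\pi}\int_{|\zeta|<1}|\nabla g|^2\,dA
\le\frac1{2\pi}\int_0^{2\pi}g\,\frac{\partial g}{\partial\nu}\,d\vartheta,
\end{equation}
where $\nu$ is the outer normal.

Let $F\ge0$ be smooth and plurisubharmonic, and write $DF$ for its real
differential. Suppose first that $b=1$. Apply (\ref{disc}) to
$g(\zeta)=F(VG_a(\zeta))$. At the point $V'=VG_a(e^{\jj\vartheta})$, the
normal derivative is $DF(V')[V'aa^*]$. The matrix $V'$ is Haar
distributed and independent of $a$, and $\bb{E}[aa^*]=I/p_1$. Lemma
\ref{gap} therefore gives
\[
\Var F(V)\le2\,\bb{E}\bigl[F(V)\,DF(V)[V]\bigr]
=\frac d{dx}\bb{E}\bigl[F(e^xV)^2\bigr]\Big|_{x=0}.
\]
The same inequality holds for every $b$. Indeed, by the Efron--Stein
inequality \cite[Theorem 3.1]{BLM}, the variance is at most the sum of
the expected variances in the separate blocks. The derivatives in the
separate blocks add up to $DF(V)[V]$.

The function $F^2$ is plurisubharmonic, and the distribution of $V$ is
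invariant under scalar rotations. Hence $\bb{E}[F(e^xV)^2]$ is convex in
$x$, and for $x>0$,
\[
\Var F(V)\le\frac{\bb{E}[F(e^xV)^2]-\bb{E}[F(V)^2]}x .
\]
By mollification this also holds for $F=u$. The right side is then at
most $2\bb{E}[u(V)]+x$. Let $x\to0$.
\end{proof}

We now prove the theorem. Its second inequality holds because $\rho U$ is
isotropic and lies in $\B_{e^\eta r}$.

For the first, let $r'=e^{\eta/2}r$. Apply Lemma \ref{hull} to $Y=r'U$,
with $(r',\eta/2)$ in place of $(r,\eta)$. Since
$\kappa(n,\ell,\eta/2)\le4\kappa$ and $\Pr\{\rho\ge r'\}=1/2$, we get
\begin{equation}\label{haar}
\Pr\{r'U\in\mathcal{H}\}\le8\kappa P_u(r).
\end{equation}
If $X=0$ violates $\mathbf{P}$, the left side is one and we are done.
Otherwise, take a finite subfamily with product $p$ and gauge $\phi$, as
in Appendix B. Let $u=\ln^+\phi$ and $m=\bb{E}[u(r'U)]$.

The function $Z\mapsto\bb{E}[u(V_1Z_1,\dots,V_bZ_b)]$ is
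plurisubharmonic, and it is at most $m$ on $\B_{r'}$. To see this, take a
singular value decomposition of each $Z_i$, and regard the singular
values as complex variables of modulus at most $r'$. The maximum over
this polydisc is attained where all of them have modulus $r'$. There each
$Z_i/r'$ is an isometry, so the value is $m$.

Let $X\in\B_r$ be isotropic, and let $\pi_X$ be the probability that
$p(\cdot,X)$ is not Hurwitz. On that event $u(e^{\eta/2}X)\ge\eta/2$, by
(\ref{gauge}). Isotropy and the preceding paragraph give
\[
\eta\pi_X/2\le\bb{E}[u(e^{\eta/2}X)]\le m .
\]
We may assume $m>0$. The point $r'U$ is a linear function of Haar unitary
matrices, so Lemma \ref{var} gives $\bb{E}[u(r'U)^2]\le m^2+2m$. By
(\ref{gauge}) and the Cauchy--Schwarz inequality,
\[
\Pr\{r'U\in\mathcal{H}\}\ge\Pr\{u(r'U)>0\}\ge\frac m{m+2}
\ge\frac{\eta\pi_X}5 .
\]
With (\ref{haar}), this shows $\pi_X\le40\kappa P_u(r)/\eta$. Let the
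subfamily increase to the whole family, and take the supremum over the
distribution of $X$. \qed

\section{Proof of Theorem \ref{limit}}

\subsection*{Proof of statement (I)}
For $\Omega>1$ let
\[
F(s)=1+\sum_{k=1}^{n-1}\frac s{s+\Omega^k}+\frac s{\Omega^n}.
\]
Since $\re F\ge1$ on $\re s\ge0$, the system $1/F$ is stable. It is
strictly proper and has order $n$. Its closed-loop poles under the gain
$X$ are the solutions of $F(s)=X$.

Let $\Omega\to\infty$. Locally uniformly for $z\ne0,-1$, the function
$F(\Omega^kz)$ tends to $k+z/(1+z)$ if $k<n$, and to $n+z$ if $k=n$.
Hence, for almost every $X$, the $n$ poles are asymptotic to
\[
\Omega^k\,\frac{X-k}{k+1-X}\quad(1\le k<n),\qquad\Omega^n(X-n).
\]
The indicator of the unstable set thus converges almost everywhere, and
so in $L^1(\B_n)$. The limit set consists of the discs with diameters
$[k,k+1]$, $1\le k<n$, and the half-plane $\re X\ge n$. For this set the
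risk is $1/16$ at radius $2$, and at most $1/(4\rho)$ at every radius
$\rho\le n$. Take $r=n/3$ and $\Omega$ large. \qed

\subsection*{Proof of statement (II)}
We reduce from the NP-complete problem Subset Sum \cite{GJ}. We are given
positive integers $c_0,c_1,\dots,c_b$ with $c_0<S:=c_1+\dots+c_b$. The
question is whether some subset of $c_1,\dots,c_b$ has sum $c_0$. Let
$L\ge b+\log_2S$ be the input length, which we may assume large. Fix an
integer $\gamma\ge5/\beta$, and put
\[
h=L^{-\gamma},\quad\mu=\frac12\left(\frac h{78b}\right)^b,\quad
\Lambda=\frac{40S}\mu,\quad t_*=\frac1{12\Lambda S},\quad
q=\frac2h\left\lceil\log_2\frac1{t_*}\right\rceil .
\]

\medskip\noindent{\it The system.} Let $z_k=2^{-k}s$, and define the
filter
\[
m(s)=\frac1{1+hz_{q+1}}\prod_{k=1}^q\left(1-h\,\frac{z_k}{1+z_k}\right).
\]
Let $\re s\ge0$. Each factor of the product lies in the disc with
diameter $[1-h,1]$, and its argument is at most
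$2h\min(|z_k|,1/|z_k|)$ in absolute value. These bounds sum to at most
$8h$. If $|s|\le2^{q+1}$, the prefactor adds at most $h$ to the argument.
If $|s|\ge2^{q+1}$, each factor of the product has modulus at most
$1-h/2$. Therefore
\begin{equation}\label{sliver}
|\arg m(s)|\le9h\quad\text{or}\quad|m(s)|\le t_*\qquad(\re s\ge0).
\end{equation}
Also $|m(s)|\ge1/2$ for $|s-1|\le1/2$.

Let $\mathbf{c}=(c_1,\dots,c_b)^T$, let $\mathbf{1}$ be the vector of
ones, and put
\[
a(s)=\frac{1-s}{1+s},\qquad H(s)=\frac1{S-c_0-\mu a(s)},\qquad
M(s)=\Lambda m(s)\bigl(I-H(s)\mathbf{1}\mathbf{c}^T\bigr).
\]
The function $H$ is stable, has order one and has no zero in
$\re s\ge0$. A series connection gives, in polynomial time, a rational
realization $(A,B,C)$ of the strictly proper system $M$. The matrix $A$
is stable, and its order is $n=b(q+1)+1=O(L^{\gamma+3})$.

For given $X$, write $\delta_i=\Lambda X_i$ and
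\[
G(t)=\sum_{i=1}^b\frac{c_i}{1-t\delta_i}-c_0,\qquad
Q(t)=\prod_{i=1}^b(1-t\delta_i),\qquad P(t)=Q(t)G(t).
\]
Then $P$ is a polynomial of degree at most $b$, and $P(0)=S-c_0\ge1$. The
determinant formula for a rank one update gives
\begin{equation}\label{det}
\det(I-M(s)\diag(X))=H(s)\bigl[P(m(s))-\mu a(s)Q(m(s))\bigr].
\end{equation}
The loop is unstable exactly when this function has a zero in
$\re s\ge0$.

\medskip\noindent{\it If a subset exists.} Let $X_i=0$ for $i$ in the
subset. Let the other $X_i$ be independent and uniform on the unit
circle. This distribution is isotropic. On $|s-1|\le1/2$, the function
$G(m(s))$ is holomorphic and bounded by $4S/\Lambda=\mu/10$. On the
boundary of this disc, $|\mu a(s)|\ge\mu/5$. By Rouch\'e's theorem,
(\ref{det}) has a zero in the disc. Hence $\mathscr{W}(1)=1$.

\medskip\noindent{\it If no subset exists.} Let $X\in\B_3$. We claim that
\begin{equation}\label{safe}
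|P(t)|>\mu|Q(t)|
\end{equation}
if $|t|\le t_*$, and also if $t\ne0$ and $\arg t$ differs by at least $h$
from the argument of every zero of $P$.

In the first case $|t\delta_i|\le1/(4S)$, so $Q(t)\ne0$ and
$|G(t)|\ge2/3$.

In the second case, choose $\varrho\in[|t|,2|t|]$ at distance at least
$|t|/(4b)$ from all the numbers $1/|\delta_i|$ with $\delta_i\ne0$. The
mean of $G$ on the circle of radius $\varrho$ is
\[
\sum_{i:\,\varrho|\delta_i|<1}c_i-c_0,
\]
which is a nonzero integer. So $|P(t')|\ge|Q(t')|$ at some point $t'$ of
this circle. Every zero $z$ of $P$ satisfies
\[
|t-z|\ge\max(|t|,|z|)\sin h\ge\frac h6\,|t'-z|,
\]
and every zero $z$ of $Q$ satisfies
$|t-z|\le|t'-z|+3|t|\le13b\,|t'-z|$. Consequently
\[
|P(t)|\ge(h/6)^b|P(t')|\ge(h/6)^b|Q(t')|\ge2\mu|Q(t)|.
\]
Since $P(t)\ne0$, this proves (\ref{safe}).

We have $|a(s)|\le1$ for $\re s\ge0$. By (\ref{sliver}), (\ref{det}) and
(\ref{safe}), the loop can be unstable only if $P$ has a zero with
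argument in $[-10h,10h]$. Multiplying $X$ by $e^{\jj\vartheta}$ rotates
the zeros of $P$ by $-\vartheta$, and it preserves every isotropic
distribution. Hence
\[
\mathscr{W}(3)\le\frac{20bh}{2\pi}\le4L^{1-\gamma}.
\]
Since $(\gamma+3)(1-\beta)<\gamma-1$, this is at most $n^{\beta-1}$ for
large $L$. \qed

\end{document}
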